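# Knockoffs from incompatible conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to model a feature vector is to regress each feature on the others, but the resulting fits are rarely the conditionals of any joint distribution. The robustness theory of Barber, Candès and Samworth allows for this. It applies to any knockoff mechanism that is pairwise exchangeable with respect to all the fits, and it charges each feature only for the error in its own fit. We ask when such mechanisms exist. For generalized linear fits, a mechanism that works one row at a time can never change two features of the same row if their regressions disagree. Coupling the rows removes this obstruction. For linear fits, we give a polynomial-time repair of Gaussian knockoffs that is exactly exchangeable with respect to every fit. For every disagreement graph, if the fits are moderately accurate, the relative cost of a repair can tend to zero if and only if the sample size is large compared with the degeneracy of the graph. We also construct a repair for discrete features with sparse interactions of bounded order, and show that some such structure is needed.

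## 1 Introduction

Suppose that we observe a response $Y$ and features $X_1,\dots,X_p$, and wish to report those features that carry information about $Y$ beyond what the others provide. The knockoff filter [1, 8] does this with control of the false discovery rate (FDR), by letting each $X_j$ compete against a synthetic copy $\widetilde X_j$. Making the copies requires a model for $X$. In high dimensions, the most accessible model is often a list of $p$ regressions, the $j$th of which estimates the distribution of $X_j$ given $X_{-j}$. We call this estimate $Q_j$.

Barber, Candès and Samworth [2] work with exactly this input, and do not require the $Q_j$'s to come from a joint distribution. They require only that the knockoff mechanism be *pairwise exchangeable with respect to each* $Q_j$. The reward is a guarantee that treats the features separately: the false discoveries among well-modeled features are controlled, however poor the other regressions may be. If we first merge the regressions into a single joint model, we lose this guarantee, because one bad fit then alters the conditionals of other features.

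This leaves the question of whether the required mechanisms exist. The incompatible example in [2] uses a symmetric precision matrix that need not be positive definite. Its conditionals still come from a joint density, although an improper one. Separate regressions are incompatible in a stronger sense, since they give two different values for the interaction between $X_j$ and $X_k$.

The answer turns out to depend on whether the observations are treated separately. If each row of the data receives its own independent knockoff, as in [2], then two features whose regressions disagree cannot both be changed in any row (Theorem 1). If the rows are coupled, their discrepancies can cancel. For linear regressions we can then start from the usual Gaussian knockoffs of a symmetrized model and move them slightly, to obtain exact exchangeability with respect to all the original fits (Theorem 2). A lower bound shows that the sample size needed for this is governed by the degeneracy of the graph of disagreements (Theorem 3). Theorem 4 treats discrete features.

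The general knockoff samplers of [4, 8] take a joint density as input. Knockoffs have been generated from nodewise regressions [6], and approximate knockoffs have asymptotic guarantees for particular statistics [9, 10], but these works do not provide exchangeability with respect to the fits. The conditional randomization test [8] needs no compatibility, at the price of resampling separately for each feature. The closest work is that of Huang and Janson [12], who couple the rows by conditioning on a sufficient statistic. Their construction for general Gaussian features needs more than $2p$ rows. For graphical models, they hold a separating set of features fixed and rotate this set over splits of the data. Our construction allows $p\gg n$ and sets no feature aside. As a by-product, it removes the need for data splitting in sparse Gaussian graphical models when a pilot estimate is available (Section 4.2).

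## 2 Knockoffs with incompatible conditionals

The rows of $(\mathbf X,\mathbf Y)$ are $n$ i.i.d. copies of $(X,Y)$. We write $\mathbf X_j$ for a column and $\mathbf X_{i,*}$ for a row. Each feature takes values in a countable set or an open interval, and densities are taken with respect to counting or Lebesgue measure. We assume that $X$ has a density, and that the true conditionals $P_j(x_j\mid x_{-j})$ and the fits $Q_j(x_j\mid x_{-j})$ are positive and continuous. The fits are fixed, for instance because they were computed from unlabeled data. The set of null features is $\mathcal H_0=\{j:X_j\perp\!\!\!\perp Y\mid X_{-j}\}$.

### 2.1 Rowwise and coupled mechanisms

A *mechanism* is a Markov kernel that draws an $n\times p$ matrix $\widetilde{\mathbf X}$ given $\mathbf X$, without using $\mathbf Y$. It is *rowwise* if it applies one kernel independently to each row. Let $\tau_j$ denote the swap of feature $j$ with its knockoff.

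**Definition 1.** A mechanism is *pairwise exchangeable with respect to* $Q_j$ if the law of $(\mathbf X,\widetilde{\mathbf X})$ is invariant under $\tau_j$ whenever $\mathbf X_{-j}$ has a density and $\mathbf X_j\mid\mathbf X_{-j}\sim\prod_iQ_j(\cdot\mid\mathbf X_{i,-j})$. It is *valid* if this holds for every $j$.

For rowwise mechanisms, this is Definition 1 of [2], restricted to marginals with densities.

### 2.2 The knockoff filter

Let $W_1,\dots,W_p$ be statistics of $(\mathbf X,\widetilde{\mathbf X},\mathbf Y)$ such that $\tau_j$ changes the sign of $W_j$ and leaves $W_{-j}$ unchanged. The knockoff+ filter at level $q$ selects $\widehat{\mathcal S}=\{j:W_j\ge t\}$. Here $t$ is the smallest nonzero $|W_j|$ for which $1+\#\{j:W_j\le -t\}\le q\,\#\{j:W_j\ge t\}$, and nothing is selected if there is no such value. Following [2], define

$$
\widehat{\mathrm{KL}}_j=\sum_i\log\frac{P_j(\mathbf X_{ij}\mid\mathbf X_{i,-j})\,Q_j(\widetilde{\mathbf X}_{ij}\mid\mathbf X_{i,-j})}{Q_j(\mathbf X_{ij}\mid\mathbf X_{i,-j})\,P_j(\widetilde{\mathbf X}_{ij}\mid\mathbf X_{i,-j})}.
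$$

The main bound of [2] carries over to coupled rows without change.

**Proposition 1.** *For any valid mechanism and any $\epsilon\ge0$,*

$$
\mathbb E\left[\frac{|\{j\in\widehat{\mathcal S}\cap\mathcal H_0:\widehat{\mathrm{KL}}_j\le\epsilon\}|}{|\widehat{\mathcal S}|\vee1}\right]\le q\,e^\epsilon .
$$

In particular, the features with $Q_j=P_j$ contribute at most $q$ to the FDR.

### 2.3 Two swaps in either order

For a single row, put

$$
\lambda_j(x,\tilde x)=\log\frac{Q_j(x_j\mid x_{-j})}{Q_j(\tilde x_j\mid x_{-j})},\qquad C_{jk}=(\lambda_j+\lambda_k\circ\tau_j)-(\lambda_k+\lambda_j\circ\tau_k).
$$

We call $C_{jk}$ the *curl*. It compares the log odds of swapping $j$ and then $k$ with those of swapping $k$ and then $j$. Its vanishing is the classical consistency condition for conditional distributions [5, 7]. Since swaps commute, a valid mechanism has to avoid the places where this condition fails.

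**Lemma 1.** *For any valid mechanism and any $j\ne k$, almost surely*

$$
\sum_{i=1}^nC_{jk}(\mathbf X_{i,*},\widetilde{\mathbf X}_{i,*})=0 .
$$

*If the mechanism is rowwise, then every term of the sum vanishes almost surely.*

For example, linear, logistic and Poisson regressions give fits of the form

$$
Q_j(x_j\mid x_{-j})\propto h_j(x_j)\exp\Big\{x_j\sum_{k\ne j}\beta_{kj}x_k\Big\}. \tag{1}
$$

For these, $C_{jk}=(\beta_{kj}-\beta_{jk})(x_j-\tilde x_j)(x_k-\tilde x_k)$. Define the *disagreement graph* $G$ by setting $j\sim k$ when $\beta_{jk}\ne\beta_{kj}$. Lemma 1 then says that

$$
\langle\mathbf X_j-\widetilde{\mathbf X}_j,\ \mathbf X_k-\widetilde{\mathbf X}_k\rangle=0\quad\text{whenever }j\sim k. \tag{2}
$$

Two parameters of $G$ will matter. The *fractional chromatic number* $\chi_f$ is the smallest number such that some random independent set contains each vertex with probability at least $1/\chi_f$. The *degeneracy* $\kappa$ is the largest minimum degree of a subgraph. Equivalently, it is the least $\kappa$ for which the vertices can be ordered so that each has at most $\kappa$ earlier neighbors.

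## 3 Existence results

Lemma 1 and Theorems 1–3 are proved in Appendix A, and the remaining results in Appendix B.

### 3.1 Rowwise mechanisms

Following Hobert and Casella [11], call the fits *functionally compatible* if there is a positive function $\pi$, not necessarily integrable, such that $Q_j(\cdot\mid x_{-j})\propto\pi(\cdot,x_{-j})$ for all $j$ and $x_{-j}$.

**Theorem 1.**

*(a) A valid rowwise mechanism whose kernel has a positive density exists if and only if the fits are functionally compatible.*

*(b) For fits of the form (1) and any valid rowwise mechanism, the set $\{j:\widetilde X_j\neq X_j\}$ is almost surely an independent set of $G$. Consequently*

$$
\min_j\mathbb P\{\widetilde X_j\ne X_j\}\le1/\chi_f .
$$

*If the features are continuous, some valid rowwise mechanism attains this bound.*

Part (a) explains the Gaussian example of [2], where symmetry of the estimated precision matrix is what makes the construction possible. Part (b) does not depend on the size of the disagreements. If every pair of regressions disagrees, however slightly, then each knockoff row differs from its original in at most one entry.

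### 3.2 Repairing Gaussian knockoffs

Condition (2) asks only for orthogonality in $\mathbb R^n$, which is much weaker than disjointness of supports. We now show how to use this room.

For $a\in\mathbb R^p$ with $a_j>0$, let

$$
Q_j^a(\cdot\mid x_{-j})=\mathcal N\Big(-\sum_{k\ne j}a_kx_k/a_j,\ 1/a_j\Big).
$$

Nodewise linear regression gives $Q_j=Q_j^{A_j}$, where $A_j$ is the $j$th column of a matrix $A$ that is generally not symmetric. Then $j\sim k$ exactly when $A_{jk}\ne A_{kj}$.

Let $S$ be a symmetric working matrix, and let $D$ be a positive diagonal matrix with $2D-DSD\succ0$. The usual Gaussian knockoffs [2, 8] have independent rows

$$
\widetilde X^0\mid X\sim\mathcal N_p\big((I-DS)X,\ 2D-DSD\big). \tag{3}
$$

The repair takes three further inputs. The first is a graph, ordered so that each vertex has at most $\kappa\ge1$ earlier neighbors. The second is a list of subspaces $\mathcal E_j\subseteq\mathbb R^p$ of dimension at most $d$, where $d\geq 1$ and the vectors in $\mathcal E_j$ are supported on $j$ and its neighbors. The third is an integer $r$. We write $\Pi_L$ for orthogonal projection onto a subspace $L$.

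**Subspace repair.**

1. Draw $\widetilde{\mathbf X}^0$ from (3). Put $\mathbf M=(\mathbf X+\widetilde{\mathbf X}^0)/2$ and $\mathbf V=(\mathbf X-\widetilde{\mathbf X}^0)/2$.
2. For $j=1,\dots,p$, draw independent $\xi_{j,1},\dots,\xi_{j,r-1}\sim\mathcal N_n(0,I)$ and put
$$
H_j=\Big(\sum_{k<j,\ k\sim j}L_k\Big)^\perp,\qquad L_j=\Pi_{H_j}\operatorname{span}(\mathbf V_j,\xi_{j,1},\dots,\xi_{j,r-1}).
$$
3. Let $\mathbf X^{(j)}$ be $\mathbf X$ with its $j$th column replaced by $\mathbf M_j$. Put
$$
F_j=L_j\cap(\mathbf X^{(j)}\mathcal E_j)^\perp,\qquad \widetilde{\mathbf X}_j=\mathbf X_j-2\,\Pi_{F_j}\mathbf V_j .
$$

For nodewise fits, we use the disagreement graph and let $S$ agree with $A$ away from its edges, for instance $S=(A+A^\top)/2$. We then take $\mathcal E_j=\operatorname{span}(A_j-S_j)$, so that $d=1$.

To measure the size of a repair, suppose that $X\sim\mathcal N_p(0,\Theta^{-1})$ and define

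$$
\operatorname{cost}_j=\frac{\mathbb E\|\widetilde{\mathbf X}_j-\widetilde{\mathbf X}_j^0\|^2}{\mathbb E\|\mathbf X_j-\widetilde{\mathbf X}^0_j\|^2},\qquad \delta_j=\frac{\|\Theta^{-1/2}(S_j-\Theta_j)\|}{\sqrt{\Theta_{jj}}},\qquad\delta=\max_j\delta_j .
$$

The trivial choice $\widetilde{\mathbf X}=\mathbf X$ has cost one. The error $\delta$ is the quantity called $\delta_\Theta$ in [2].

**Theorem 2.** *Let $d+3\le r\le n/(\kappa+1)$.*

*(a) The subspace repair is pairwise exchangeable with respect to $Q_j^a$, for every $j$ and every $a\in S_j+\mathcal E_j$ with $a_j>0$.*

*(b) If $X\sim\mathcal N_p(0,\Theta^{-1})$, then for every $j$,*

$$
\operatorname{cost}_j\le\frac{\kappa r}{n}+\frac{4n\delta_j^2+d}{r-d-2}.
$$

*Moreover, for any $n$, either a suitable $r$ or the trivial mechanism gives*

$$
\max_j\operatorname{cost}_j\le6\sqrt{\kappa(\delta^2+d/n)}. \tag{4}
$$

Part (a) assumes nothing about the accuracy of any fit, and neither part involves $p$. By Pythagoras' theorem, the repaired knockoff retains a fraction $1-\operatorname{cost}_j$ of the expected squared distance from $\mathbf X_j$. In a Gaussian linear model for $Y$, this squared distance is proportional to the information that $\mathbf Y$ carries about which of the two columns is real, given the other features.

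#### 3.2.1 Why are the random directions needed?

With $r=1$, step 2 would be a Gram–Schmidt procedure along the graph, which already enforces (2). However, the move of column $j$ must also be orthogonal to $\mathbf X^{(j)}(A_j-S_j)$, the direction in which $Q_j$ differs from the working model. This direction changes when a neighbor is swapped, so the requirement appears to be circular.

Giving neighbors orthogonal subspaces breaks the circle, since a move within $L_k$ cannot be seen from $L_j$. The extra dimensions then let us impose the remaining constraint inside $L_j$ while losing little of $\mathbf V_j$. The underlying idea, that each column can disclose information in turn without becoming dependent on the others, is the rectangle property of communication protocols [3]. Here $L_j$ plays the part of a message.

### 3.3 A lower bound on the cost

The subspace repair needs $n$ to be large compared with $\kappa$. Our next result shows that this is true of every mechanism, on every graph.

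**Theorem 3.** *Let $Q_j=Q_j^{A_j}$ have a disagreement graph of degeneracy $\kappa\ge1$, and let $X\sim\mathcal N_p(0,\Theta^{-1})$ with $\delta\le1/4$. For any valid mechanism, coupled in any way with (3),*

$$
\max_j\operatorname{cost}_j\ge c\min\{\kappa/n,1\}, \tag{5}
$$

*where $c>0$ is a universal constant. If the mechanism is rowwise, then*

$$
\max_j\operatorname{cost}_j\ge\mathbb E\big[Z^2\mathbf 1\{|Z|\le z\}\big],\quad\text{where }Z\sim\mathcal N(0,1)\text{ and }\mathbb P\{|Z|>z\}=1/\chi_f. \tag{6}
$$

The right side of (6) exceeds $0.07$ as soon as there is one disagreement, and it tends to one as $\chi_f\to\infty$, whatever the sample size. Combining (4) and (5) gives the following answer to our question.

**Corollary 1.** *Consider any sequence of Gaussian problems with nodewise linear fits, in which $S$ agrees with $A$ away from the edges of $G$, $\kappa\ge1$, and $\kappa\delta^2\to0$. Valid mechanisms with $\max_j\operatorname{cost}_j\to0$ exist if and only if $n/\kappa\to\infty$. They can never be rowwise.*

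### 3.4 Discrete features

Now let the features take values in a finite set $\mathcal X$. Let $\pi$ be a positive working distribution, and let $\widetilde{\mathbf X}^0$ come from any rowwise mechanism that gives exact knockoffs for $\pi$. Suppose that

$$
Q_j(x_j\mid x_{-j})\propto\pi(x)\exp\Big\{\sum_{T\in\mathcal T:\ j\in T}g_{j,T}(x_T)\Big\}, \tag{7}
$$

where $\mathcal T$ is a family of sets of at most $w$ features, with $w\ge2$. The functions $g_{j,T}$ are arbitrary, and need not be related for different $j$. Suppose also that each $j$ belongs to at most $\kappa$ sets of $\mathcal T$ in which it is not the smallest element. Put

$$
\Delta_j^2=\max\big\{\mathbb E\,\mathrm d_{\rm KL}(P_j\|\pi_j),\ \mathbb E\,\mathrm d_{\rm KL}(P_j\|Q_j)\big\},
$$

where $\pi_j$ is the $j$th conditional of $\pi$ and the expectations are over $X_{-j}$.

**Theorem 4.** *For every integer $b\ge2$ with $B=b^{w-1}\le n$, there is a valid mechanism, obtained by resetting some entries of $\widetilde{\mathbf X}^0$ to those of $\mathbf X$, such that for every $j$,*

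$$
\frac1n\,\mathbb E\,\#\{i:\widetilde{\mathbf X}_{ij}\ne\widetilde{\mathbf X}^0_{ij}\}\le C\sqrt{\frac{\kappa\log b}{b}}+5\Delta_j\sqrt B+\frac Bn .
$$

*The constant $C$ depends only on $w$ and $|\mathcal X|$.*

For nodewise logistic regression, take $\pi$ to be the Ising model with symmetrized coefficients and $\mathcal T$ to be the edges of $G$, so that $w=2$. The fraction of reset entries can then be made to vanish whenever $\kappa\log(2\kappa)\,(\max_j\Delta_j^2+1/n)\to0$. For cliques the requirement on $n$ is necessary up to the logarithm, since by (2) at most $n$ members of a clique can have nontrivial knockoffs. Larger $w$ covers fits with interactions, such as log odds given by sums of shallow trees.

Without some structure of this kind, coupling the rows does not help.

**Proposition 2.** *Let $\mathcal X=\{0,1\}$, and suppose that the $p2^{p-1}$ log odds defining $Q_1,\dots,Q_p$ are linearly independent over $\mathbb Q$. Then, almost surely, any valid mechanism changes at most one entry in each row of $\mathbf X$ that is at Hamming distance at least three from all the other rows.*

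The hypothesis holds for Lebesgue-almost every list of fits. If the true conditional probabilities lie in $[\gamma,1-\gamma]$, then all rows satisfy the distance condition with probability at least $1-n^2p^2(1-\gamma)^p$.

## 4 Examples

### 4.1 Sparse nodewise regressions

Suppose that each regression selects at most $s$ variables. Any $m$ vertices then span at most $sm$ edges of $G$, so $\kappa\le2s$, even if some features are selected by all the regressions.

Let $S$ minimize $\max_j\|S_j-A_j\|$ over symmetric matrices with each $S_{jk}$ between $A_{jk}$ and $A_{kj}$. Clipping the entries of $\Theta$ to these intervals gives a feasible matrix that is entrywise no farther from $A$. Hence $\|S_j-\Theta_j\|\le2\max_k\|A_k-\Theta_k\|$.

If the eigenvalues of $\Theta$ are bounded below, and $N$ unlabeled observations give the usual rate $\max_j\|A_j-\Theta_j\|^2\lesssim s\log(p)/N$, then (4) becomes

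$$
\max_j\operatorname{cost}_j\lesssim\sqrt{\frac{s^2\log p}{N}+\frac sn}.
$$

Thus Proposition 1 applies to the original, unsymmetrized fits, at a cost that vanishes when $n\gg s$ and $N\gg s^2\log p$.

### 4.2 Unknown coefficients on a known graph

Suppose that the off-diagonal entries of $\Theta$ and of a pilot estimate $S$ are supported on a known graph of maximum degree $s$. Let $\mathcal E_j$ consist of all vectors supported on $j$ and its neighbors. Then $\Theta_j\in S_j+\mathcal E_j$, so the repair is valid for the true conditionals. The filter therefore has $\mathrm{FDR}\le q$ exactly, for every choice of statistics, and

$$
\max_j\operatorname{cost}_j\le6\sqrt{s\delta^2+s(s+1)/n}.
$$

The analysis of unrepaired knockoffs in [2] gives approximate control when $\delta^2\,n\log p\to0$. Here control is exact for any $\delta$, and the cost vanishes when $s\delta^2\to0$ and $n\gg s^2$. In contrast to [12], the graph need not have small separators.

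## 5 Discussion

We have shown that knockoffs can respect regressions that contradict one another, at almost no cost, provided that the observations are handled jointly.

Several questions remain. Our Gaussian bounds identify when the cost vanishes but not its rate: for small $\delta$ they leave a gap between $\kappa/n$ and $\sqrt{\kappa/n}$. We do not know whether the condition $\kappa\delta^2\to0$ can be weakened to $\delta\to0$. The subspace repair uses only linear algebra, whereas the discrete repair solves transport problems on $\{\pm1\}^b$ and takes time exponential in $b$. Finally, we have no repair for continuous features with nonlinear fits.

## References

1. R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 2015.
2. R. F. Barber, E. J. Candès and R. J. Samworth. Robust inference with knockoffs. *Ann. Statist.*, 2020. arXiv:1801.03896.
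3. Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.*, 2004.
4. S. Bates, E. Candès, L. Janson and W. Wang. Metropolized knockoff sampling. *J. Amer. Statist. Assoc.*, 2021.
5. J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B*, 1974.
6. A. Blain et al. When knockoffs fail: diagnosing and fixing non-exchangeability of knockoffs. Preprint, 2024.
7. D. Brook. On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika*, 1964.
8. E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B*, 2018.
9. Y. Fan, L. Gao and J. Lv. ARK: robust knockoffs inference with coupling. arXiv:2307.04400.
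10. Y. Fan, L. Gao, J. Lv and X. Xu. Asymptotic FDR control with model-X knockoffs: is moments matching sufficient? arXiv:2502.05969.
11. J. P. Hobert and G. Casella. Functional compatibility, Markov chains, and Gibbs sampling with improper posteriors. *J. Comput. Graph. Statist.*, 1998.
12. D. Huang and L. Janson. Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.*, 2020.
13. K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

## A Proofs of main results

### A.1 Proof of Lemma 1

Let $K$ be the mechanism and consider the $\sigma$-finite measure $\nu=d\mathbf x\,K(\mathbf x,d\tilde{\mathbf x})$. Write $q_j=\prod_iQ_j(\mathbf x_{ij}\mid\mathbf x_{i,-j})$, and let $\Lambda_j$ be the sum of $\lambda_j$ over the rows.

Apply Definition 1 with a positive density for $\mathbf X_{-j}$. This density is unchanged by $\tau_j$, so we may divide by it and conclude that $q_j\nu$ is $\tau_j$-invariant. The image of $f\nu$ under an involution $\tau$ is $(f\circ\tau)\,\tau\nu$, so $\tau_j\nu=e^{\Lambda_j}\nu$. Using the same rule again,

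$$
\tau_j\tau_k\nu=e^{\Lambda_j+\Lambda_k\circ\tau_j}\nu,\qquad\tau_k\tau_j\nu=e^{\Lambda_k+\Lambda_j\circ\tau_k}\nu .
$$

The left sides are equal, so the exponents agree $\nu$-almost everywhere. The law of $(\mathbf X,\widetilde{\mathbf X})$ is absolutely continuous with respect to $\nu$, which gives the first claim. The kernel of a valid rowwise mechanism is valid for $n=1$, which gives the second. ∎

### A.2 Proof of Theorem 1

(a) If the kernel has a positive density, Lemma 1 and continuity give $C_{jk}\equiv0$. Fix a point $o$. Move from $x$ to $o$ one coordinate at a time, and let $\log\pi(x)$ be the sum of the corresponding $\lambda_j$'s. Interchanging two consecutive steps changes the sum by a curl, so the order is immaterial. Taking coordinate $j$ first shows that $\pi(x)$ is $Q_j(x_j\mid x_{-j})$ times a function of $x_{-j}$.

For the converse, we check that the sequential construction of [8] does not need $\pi$ to be integrable. Put $f_0=\pi$. Given $f_{j-1}(x,\tilde x_{<j})$, let $z_j=\int f_{j-1}\,dx_j$. Draw $\tilde x_j$ from the density $f_{j-1}((\tilde x_j,x_{-j}),\tilde x_{<j})/z_j$, and let $f_j$ be $f_{j-1}$ times this density. Since

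$$
\int z_j\,d\tilde x_{<j}=\int\pi\,dx_j<\infty,
$$

the normalizer is finite almost everywhere. On the exceptional null set, use any fixed positive density.

Almost everywhere, $f_j$ is symmetric in $(x_j,\tilde x_j)$ and inherits symmetry in the earlier pairs. Hence $f_p=\pi(x)K(\tilde x\mid x)$ is invariant under all swaps. Any density with $j$th conditional $Q_j$ is $\pi$ times a function of $x_{-j}$, so $K$ is valid.

(b) The first claim is (2) with $n=1$, and the bound follows from the definition of $\chi_f$. To attain it, draw an optimal random independent set $I$, independently of $X$, and leave $X_{I^c}$ unchanged. The coefficients are symmetric on $I$, so for fixed $x_{I^c}$ the fits $(Q_j)_{j\in I}$ are functionally compatible. Apply the kernel of part (a) to these coordinates. For continuous features, it changes each of them almost surely. ∎

### A.3 Proof of Theorem 2

We first find the conditional law of $\mathbf V_j$.

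**Lemma 2.** *Suppose that $\mathbf X_j\mid\mathbf X_{-j}\sim\prod_iQ_j^a$, and put $e=a-S_j$. Then*

$$
\mathbf V_j\mid(\mathbf X_{-j},\mathbf M)\sim\mathcal N_n(\mu,\sigma^2I),\qquad\mu=-\sigma^2\mathbf X^{(j)}e,\qquad\sigma^{-2}=2/D_{jj}+e_j>a_j .
$$

*If the rows of $\mathbf X$ are i.i.d. $\mathcal N_p(0,\Theta^{-1})$, so that $a=\Theta_j$, then $\mathbb E\|\mu\|^2\le4\delta_j^2\,\mathbb E\|\mathbf V_j\|^2$.*

*Proof.* Put $\Gamma=2D-DSD$. For one row with midpoint $m$, we have $\tilde x^0-(I-DS)x=2m-\Gamma D^{-1}x$. Expanding the quadratic form in (3), the density of $m$ given $x$ is a function of $m$ times

$$
\exp\{\tfrac12x^\top Sx-(x-m)^\top D^{-1}(x-m)\}.
$$

Multiply by $Q_j^a(x_j\mid x_{-j})$ and substitute $x_j=m_j+v$. As a function of $v$, the result is proportional to

$$
\exp\Big\{-\tfrac12(2/D_{jj}+e_j)v^2-v\Big(e_jm_j+\sum_{k\ne j}e_kx_k\Big)\Big\}.
$$

Since $\Gamma\succ0$ implies $2/D_{jj}>S_{jj}$, this proves the first claim.

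For the second, let $\omega^2=\mathbb E\mathbf V_{1j}^2\ge\sigma^2$. The conditional mean in one row is $-\sigma^2(x^\top e-e_jv)$. We have $\|x^\top e\|_{L^2}=\delta_j\Theta_{jj}^{1/2}$, and Cauchy–Schwarz gives $|e_j|\le\delta_j\Theta_{jj}$. As $\sigma^2\Theta_{jj}\le1$, the conditional mean has $L^2$ norm at most $\delta_j\sigma+\delta_j\omega\le2\delta_j\omega$. ∎

Fix $j$, and let $\mathcal F$ be generated by $\mathbf X_{-j}$, $\mathbf M$ and the vectors $\xi_{k,\cdot}$ for $k\ne j$. Then $\mathbf V_{-j}$, $\mathbf X^{(j)}$ and $H_j$ are $\mathcal F$-measurable, and $\dim H_j\ge n-\kappa r\ge r$. All the subspaces $L_k$, and also $F_j$, are determined by $\mathcal F$ and $L_j$.

**Exchangeability.** Condition on $\mathcal F$, and consider the map

$$
\Psi:(\mathbf V_j,L_j)\mapsto(\mathbf V_j-2\Pi_{F_j}\mathbf V_j,\ L_j).
$$

We claim that $\Psi$ preserves the law of $(\mathbf V_j,L_j)$.

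Suppose first that $\mathbf V_j\sim\mathcal N_n(0,\sigma^2I)$. Then $\Pi_{H_j}[\mathbf V_j/\sigma,\xi_{j,1},\dots,\xi_{j,r-1}]$ is a standard Gaussian matrix in $H_j$, independent of $\Pi_{H_j^\perp}\mathbf V_j$. In its QR decomposition, the orthonormal frame is uniform and independent of the triangular factor. Given its span $L_j$, the frame is a uniform orthonormal basis of $L_j$. So, given $L_j$ and $\Pi_{H_j^\perp}\mathbf V_j$, the vector $\Pi_{H_j}\mathbf V_j$ is spherically symmetric in $L_j$. Since $\Psi$ is a reflection within $L_j$, the claim holds in this case.

In general, Lemma 2 shows that the law differs from this centered one by a density proportional to $\exp\{-\langle\mathbf V_j,\mathbf X^{(j)}e\rangle\}$. For $e\in\mathcal E_j$ we have $F_j\perp\mathbf X^{(j)}e$, so $\Psi$ preserves this density. This proves the claim.

It remains to see that $\Psi$ acts on the output as $\tau_j$. It interchanges $\mathbf X_j=\mathbf M_j+\mathbf V_j$ and $\widetilde{\mathbf X}_j=\mathbf M_j+\mathbf V_j-2\Pi_{F_j}\mathbf V_j$. For $k\ne j$, it fixes $\mathbf X_k$, $\mathbf V_k$ and $L_k$. If $k\not\sim j$, then $\mathbf X^{(k)}\mathcal E_k$ does not involve $\mathbf X_j$. If $k\sim j$, then $F_k$ depends on $\mathbf X_j$ only through $\Pi_{L_k}\mathbf X_j$, which is unchanged because $F_j\subseteq L_j\perp L_k$. In both cases $\widetilde{\mathbf X}_k$ is unchanged, which proves (a).

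**Cost.** Drop the subscript $j$ from $H_j,L_j,F_j$. We have $\operatorname{cost}_j=\mathbb E\|\mathbf V_j-\Pi_F\mathbf V_j\|^2/\mathbb E\|\mathbf V_j\|^2$.

Let the columns of $O$ be an orthonormal basis of $\Pi_H\mathbf X^{(j)}\mathcal E_j$, a space of dimension $d'\le d$, and put $y=O^\top\mathbf V_j$. The orthogonal complement of $F$ in $L$ is spanned by the columns of $\Pi_LO$. Since $\Pi_L\mathbf V_j=\Pi_H\mathbf V_j$,

$$
\|\mathbf V_j-\Pi_F\mathbf V_j\|^2=\|\Pi_{H^\perp}\mathbf V_j\|^2+y^\top(O^\top\Pi_LO)^{-1}y .
$$

The last term is zero if $d'=0$. Otherwise it can only increase when we replace $L$ by $L'=\Pi_H\operatorname{span}(\xi_{j,1},\dots,\xi_{j,r-1})$.

Given $\mathcal F$, the space $L'$ is a uniform $(r-1)$-dimensional subspace of $H$, independent of $\mathbf V_j$. Let $h=\dim H$. The eigenvalues of $O^\top\Pi_{L'}O$ are distributed as those of $(\mathsf W_1+\mathsf W_2)^{-1}\mathsf W_1$, for independent standard $d'\times d'$ Wishart matrices with $r-1$ and $h-r+1$ degrees of freedom. Rotation invariance and $\mathbb E\mathsf W_1^{-1}=I/(r-d'-2)$ give

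$$
\mathbb E\big[(O^\top\Pi_{L'}O)^{-1}\mid\mathcal F\big]=\frac{h-d'-1}{r-d'-2}\,I\preceq\frac n{r-d-2}\,I .
$$

Therefore

$$
\begin{aligned}
\mathbb E\big[\|\mathbf V_j-\Pi_F\mathbf V_j\|^2\mid\mathcal F\big]
&\le\|\Pi_{H^\perp}\mu\|^2+\sigma^2\kappa r+\frac{n(\|\Pi_H\mu\|^2+\sigma^2d)}{r-d-2}\\
&\le\sigma^2\kappa r+\frac{n(\|\mu\|^2+\sigma^2d)}{r-d-2}.
\end{aligned}
$$

Take expectations, divide by $\mathbb E\|\mathbf V_j\|^2\ge n\sigma^2$, and use Lemma 2. This gives the first bound of (b).

For (4), put $t=\sqrt{\kappa(\delta^2+d/n)}$. If $t>1/6$, use the trivial mechanism. Otherwise take $r=d+2+\lceil2nt/\kappa\rceil$. Then $\kappa r/n\le4t^2+2t\le8t/3\le4/9$, so $(\kappa+1)r\le n$. The second term of the bound is at most $2t$, and (4) follows. ∎

### A.4 Proof of Theorem 3

The idea is that orthogonality along many edges is a large deviation for a Gaussian matrix, and remains one after adding a little noise. Relative entropy converts this into a lower bound on distance.

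Let $\omega_j^2=\mathbb E\mathbf V_{1j}^2$ and $\eta=\max_j\operatorname{cost}_j$, and put

$$
\mathbf U_j^0=\mathbf V_j/\omega_j,\qquad\mathbf U_j=(\mathbf X_j-\widetilde{\mathbf X}_j)/(2\omega_j).
$$

Then $\mathbb E\|\mathbf U_j-\mathbf U^0_j\|^2\le\eta n$, and (2) gives $\mathbf U_j\perp\mathbf U_k$ for $j\sim k$. The rows of $\mathbf U^0$ are i.i.d. Gaussian. By Lemma 2, each entry has conditional variance at least $1-4\delta^2\ge3/4$ given the other columns.

Let $\zeta$ be a Gaussian vector in $\mathbb R^h$ with any mean and covariance at least $\frac34I$. A ball of radius $\sqrt{\theta h}$ has volume at most $(2\pi e\theta)^{h/2}$. Multiplying by the maximum of the density,

$$
\mathbb P\{\|\zeta\|^2\le\theta h\}\le(4\theta)^{h/2}. \tag{8}
$$

Set $\alpha=10^{-3}$ and $\varepsilon=10^{-6}$. We may assume that $\eta\le\varepsilon^2$, since otherwise (5) holds.

Restrict attention to a subgraph with $m$ vertices and minimum degree $\kappa$. In a random ordering, each vertex has at least $\kappa/2$ earlier neighbors with probability at least $1/2$. Fix an ordering in which at least $m/2$ vertices have this property, and call them *late*.

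With an independent standard Gaussian matrix $\mathbf Z$, put $\mathbf R=\mathbf U+\varepsilon\mathbf Z$ and $\mathbf R^0=\mathbf U^0+\varepsilon\mathbf Z$. By joint convexity of relative entropy,

$$
\mathrm d_{\rm KL}(\mathbf R\,\|\,\mathbf R^0)\le\frac{\eta nm}{2\varepsilon^2}. \tag{9}
$$

Put $\ell=\lceil\min(\kappa,n)/2\rceil$ and $u=\lceil\ell/2\rceil$. Fix a late vertex $j$ and a set $J$ of $\ell$ earlier neighbors. Writing $s_u$ for the $u$th largest singular value, define

$$
\mathcal A=\big\{s_u(\mathbf R_J)\ge\alpha\sqrt n,\quad\|\mathbf R_J^\top\mathbf R_j\|^2\le36\varepsilon^2n\ell\big\}.
$$

**The event $\mathcal A$ has probability at least $1/2$.** For $k\in J$, orthogonality gives

$$
\mathbb E\langle\mathbf R_j,\mathbf R_k\rangle^2=\varepsilon^2\,\mathbb E(\|\mathbf U_j\|^2+\|\mathbf U_k\|^2)+\varepsilon^4n\le9\varepsilon^2n .
$$

So the second condition in $\mathcal A$ fails with probability at most $1/4$.

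For the first condition, let $\rho_k$ be the distance from $\mathbf U_k^0$ to the span of the other columns of $\mathbf U_J^0$. Applying (8) in dimension $n-\ell+1\ge n/2$ gives $\mathbb P\{\rho_k<8\alpha\sqrt n\}\le\sqrt{512}\,\alpha<1/32$. Also $\mathbb E\|\mathbf R_J-\mathbf U_J^0\|_F^2\le2\varepsilon^2n\ell$. By two uses of Markov's inequality, with probability at least $3/4$,

$$
\#\{k\in J:\rho_k<8\alpha\sqrt n\}\le\ell/4\quad\text{and}\quad\|\mathbf R_J-\mathbf U_J^0\|_F\le4\varepsilon\sqrt{n\ell}.
$$

Suppose that both hold. Let $\Pi$ project onto the right singular vectors of $\mathbf R_J$ numbered $u,\dots,\ell$, so that $\operatorname{tr}\Pi\ge\ell/2$. The $k$th column of $\mathbf U_J^0\Pi$ has norm at least $\Pi_{kk}\rho_k$. Over the indices with $\rho_k\ge8\alpha\sqrt n$, the entries $\Pi_{kk}$ sum to at least $\ell/4$, so their squares sum to at least $\ell/16$. Hence $\|\mathbf U_J^0\Pi\|_F\ge2\alpha\sqrt{n\ell}$, and

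$$
\sqrt\ell\,s_u(\mathbf R_J)\ge\|\mathbf R_J\Pi\|_F\ge(2\alpha-4\varepsilon)\sqrt{n\ell}\ge\alpha\sqrt{n\ell}.
$$

Thus $\mathbb P(\mathcal A)\ge1/2$.

**The event $\mathcal A$ is rare under the Gaussian conditional.** Keep the earlier columns of $\mathbf R$, but redraw column $j$ from the conditional law of $\mathbf R_j^0$ given those values of the earlier columns. On $\mathcal A$, its projection onto the top $u$ left singular vectors of $\mathbf R_J$ has squared norm at most $72\varepsilon^2u/\alpha^2$. By (8), $\mathcal A$ now has probability at most $(288\varepsilon^2/\alpha^2)^{u/2}\le e^{-4u}$.

By data processing, the term for $j$ in the chain rule for $\mathrm d_{\rm KL}(\mathbf R\,\|\,\mathbf R^0)$ is at least $\frac12\cdot4u-\log2\ge u$. Summing over late vertices and comparing with (9),

$$
\eta\ge\frac{\varepsilon^2u}{n}\ge\frac{\varepsilon^2}4\min\{\kappa/n,1\}.
$$

This proves (5).

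For (6), Theorem 1(b) gives a feature with $\mathbb P\{\widetilde X_j=X_j\}\ge1-1/\chi_f$. On this event, $\widetilde X_j-\widetilde X_j^0$ equals the centered Gaussian variable $X_j-\widetilde X^0_j$. Among events of a given probability, the integral of its square is least on the event where its absolute value is smallest. ∎

## B Additional proofs

### B.1 Proof of Proposition 1

By Theorem 2 of [2], it suffices to show that for every null $j$ and every $\epsilon\ge0$,

$$
\mathbb P\{W_j>0,\ \widehat{\mathrm{KL}}_j\le\epsilon\mid|W_j|,W_{-j}\}\le e^\epsilon\,\mathbb P\{W_j<0\mid|W_j|,W_{-j}\}.
$$

Let $\mathbb P'$ keep the law of $(\mathbf X_{-j},\mathbf Y)$ and the mechanism, but draw $\mathbf X_j$ from $\prod_iQ_j$. Then $\mathbb P'$ is $\tau_j$-invariant. Since $j$ is null, $d\mathbb P/d\mathbb P'=\rho:=\prod_i(P_j/Q_j)(\mathbf X_{ij}\mid\mathbf X_{i,-j})$. Moreover $\widehat{\mathrm{KL}}_j=\log\rho-\log(\rho\circ\tau_j)$. For any nonnegative function $f$ of $(|W_j|,W_{-j})$,

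$$
\mathbb E'\big[\rho f\mathbf 1\{W_j>0,\widehat{\mathrm{KL}}_j\le\epsilon\}\big]\le e^\epsilon\,\mathbb E'\big[(\rho\circ\tau_j)f\mathbf 1\{W_j>0\}\big]=e^\epsilon\,\mathbb E'\big[\rho f\mathbf 1\{W_j<0\}\big].
$$

This is the required inequality. ∎

### B.2 Proof of Theorem 4

We repeatedly merge blocks of rows, lowering the order of the interactions by one each time. Once no interactions remain, the columns can be corrected separately. Both steps use reversible moves that depend symmetrically on earlier pairs, as in [4].

**Lemma 3.** *For any partition of $\{\pm1\}^b$ into at most $m$ cells, there is a symmetric Markov kernel $\sigma\mapsto\sigma'$ that stays within cells and satisfies $\mathbb E\#\{t:\sigma_t'=\sigma_t\}\le\sqrt{2b\log m}$ when $\sigma$ is uniform.*

*Proof.* Marton's inequality [13] states that any law $\nu$ on $\{\pm1\}^b$ can be coupled with the uniform law at expected Hamming distance at most $\sqrt{(b/2)\,\mathrm d_{\rm KL}(\nu\,\|\,\text{uniform})}$. Apply it to the uniform laws on a cell $E$ and on $-E$, and glue the two couplings. We obtain $\sigma$ and $\sigma'$, both uniform on $E$, that agree in at most $\sqrt{2b\log(2^b/|E|)}$ places on average. Symmetrize this coupling. Finally, average over cells using Jensen's inequality and the fact that the partition has entropy at most $\log m$. ∎

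**Signs and degrees.** Call a mechanism $\mathbf X\mapsto\widehat{\mathbf X}$ on a block of rows *$\pi$-exact* if $(\mathbf X,\widehat{\mathbf X})$ is invariant under all swaps when the rows are i.i.d. from $\pi$.

Given such a mechanism, draw a uniform $\sigma\in\{\pm1\}^p$ and relabel the columns by $u_j^{\sigma_j}=\mathbf X_j$ and $u_j^{-\sigma_j}=\widehat{\mathbf X}_j$. Under $\pi$, swap invariance makes $\sigma$ independent of $u$. For $s\in\{\pm1\}^p$, $T\in\mathcal T$ and $z\in\mathcal X^T$, let $N_{T,z}(s)$ count the rows of $(u_1^{s_1},\dots,u_p^{s_p})$ that equal $z$ on $T$. Expand

$$
N_{T,z}(s)=\sum_{U\subseteq T}\gamma_{T,z,U}\prod_{k\in U}s_k .
$$

The coefficients depend only on $u$. They are multiples of $2^{-w}$, bounded in absolute value by the number of rows. We say that the mechanism has *degree at most* $\ell$ if they always vanish for $|U|>\ell$. The initial mechanism on one row has degree at most $w$.

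**Merging.** Run a $\pi$-exact mechanism of degree at most $\ell$, where $\ell\geq 2$, independently on blocks $t=1,\dots,b$ containing at most $B$ rows in all. This gives labeled columns $u_{tj}^\pm$, coefficients $\gamma^{(t)}$, and sign vectors $\sigma_j=(\sigma_{1j},\dots,\sigma_{bj})$.

For $j=1,\dots,p$ in turn, partition the possible values of $\sigma_j$ according to all the statistics

$$
\sum_{t=1}^b\gamma^{(t)}_{T,z,U}\ \sigma_{tj}\prod_{k\in U\setminus\{j\}}\sigma^*_{tk}. \tag{10}
$$

Here $T\in\mathcal T$ and $z\in\mathcal X^T$, the set $U\subseteq T$ has $|U|\ge2$ and $\max U=j$, and each $\sigma_k^*$ is either $\sigma_k$ or the previously drawn $\sigma_k'$. Draw $\sigma'_j$ from the kernel $R_j$ of Lemma 3, chosen as a function of the partition alone. The new knockoff for column $j$ in block $t$ is $u_{tj}^{\sigma'_{tj}}$. It equals the old knockoff if $\sigma'_{tj}=-\sigma_{tj}$, and is reset to the original otherwise.

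Under $\pi$ and given $u$, the probability of $(\sigma,\sigma')$ is $2^{-bp}\prod_jR_j(\sigma_j,\sigma_j')$. Each $R_j$ is symmetric and depends only on $u$ and the unordered pairs $\{\sigma_k,\sigma'_k\}$ with $k<j$. Hence the merged mechanism is $\pi$-exact.

Consider the contribution of a set $U$ to a merged count. It depends only on the choices between $\sigma_k$ and $\sigma_k'$ for $k\in U$. If $|U|\ge2$, then it does not depend on the choice for $\max U$, since (10) is preserved. So the merged mechanism has degree at most $\ell-1$.

There are at most $\kappa(3|\mathcal X|)^w$ statistics in (10), and each takes at most $2^{w+1}B+1$ values. The logarithm of the number of cells is therefore at most $C'\kappa\log b$, where $C'$ depends only on $w$ and $|\mathcal X|$.

**Correcting each column.** After $w-1$ merges, we have a $\pi$-exact mechanism on $B$ rows of degree at most one. Relabel its output by $(u,\sigma)$ as above. The sum $\sum_i\sum_{T\ni j}g_{j,T}(\mathbf X_{i,T})$ is a linear combination of counts, and so is an affine function of $\sigma$. Let $c_j(u)$ be the coefficient of $\sigma_j$. Independently for each $j$, keep the knockoff column with probability $\min\{1,e^{-2c_j\sigma_j}\}$, and otherwise reset it.

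Suppose that $\mathbf X_j\mid\mathbf X_{-j}\sim\prod_iQ_j$. By (7), the law of $\sigma_j$ given $(u,\sigma_{-j})$ is proportional to $e^{c_j\sigma_j}$. Our rule is a Metropolis step for this law, so it produces an exchangeable pair. The decisions for the other columns do not depend on $\sigma_j$. Thus the mechanism is valid on $B$ rows.

Apply it independently to $\lfloor n/B\rfloor$ batches, and give the remaining rows trivial knockoffs. Conditioning on $\mathbf X_{-j}$ shows that the result is valid. The remaining rows account for the term $B/n$.

**Counting resets.** Fix $j$ and one batch. Let $\mathbb P'$ and $\mathbb P''$ be obtained from the true law $\mathbb P$ by replacing $P_j$ with $\pi_j$ and $Q_j$, respectively. By Pinsker's inequality, each is within total variation distance $v=\Delta_j\sqrt{B/2}$ of $\mathbb P$.

The density of $\mathbb P'$ with respect to the law under $\pi$ is a function of $\mathbf X_{-j}$. Hence, in each merge, $\sigma_j$ is still uniform given $u$, $\sigma_{-j}$ and $\sigma'_{<j}$. By Lemma 3, the expected fraction of column $j$ that is reset in the merges is at most $(w-1)\sqrt{2C'\kappa\log(b)/b}$ under $\mathbb P'$. It is at most $v$ larger under $\mathbb P$.

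Let $\rho=d\mathbb P''/d\mathbb P'$. The last step keeps column $j$ with probability $\min\{1,(\rho\circ\tau_j)/\rho\}$, where $\tau_j$ acts on the output of the merges. This output is $\tau_j$-invariant under $\mathbb P'$. So the probability of a reset under $\mathbb P''$ is

$$
\mathbb E'(\rho-\rho\circ\tau_j)_+\le\mathbb E'(\rho-1)_++\mathbb E'(1-\rho)_+=2\,\mathrm d_{\rm TV}(\mathbb P',\mathbb P'')\le4v .
$$

Under $\mathbb P$ it is at most $5v$. Adding the contributions and using $6v\le5\Delta_j\sqrt B$ completes the proof. ∎

### B.3 Proof of Proposition 2

Fix $j\ne k$, and write $z$ for the remaining coordinates. Let $\theta_j(x_k,z)$ and $\theta_k(x_j,z)$ be the log odds of $Q_j$ and $Q_k$. Then $C_{jk}(x,\tilde x)=(x_j-\tilde x_j)(x_k-\tilde x_k)\,\psi(z)$, where

$$
\psi(z)=\theta_j(1,z)-\theta_j(0,z)-\theta_k(1,z)+\theta_k(0,z).
$$

Different values of $z$ involve disjoint sets of log odds, so the numbers $\psi(z)$ are linearly independent over $\mathbb Q$. By Lemma 1, the integers $(\mathbf X_{ij}-\widetilde{\mathbf X}_{ij})(\mathbf X_{ik}-\widetilde{\mathbf X}_{ik})$ must therefore sum to zero over each group of rows sharing a value of $z$. A row at distance at least three from all the others is alone in its group, so its entries $j$ and $k$ cannot both be changed. This holds for every pair $j\ne k$. ∎
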